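# What a shallow Born machine can fit with the local quantum fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local quantum fidelity is a loss for quantum generative models that is trainable at shallow depth and, unlike low-body losses, detects high-order correlations. We ask whether a shallow circuit can also *fit* such correlations under this loss, whose target state has non-negative amplitudes. On a lattice of any dimension, we prove that an exactly fitted target has nearly local conditional probabilities on average. Its low-body marginals also approximately determine the loss of every other shallow circuit. This extends to all dimensions, in a site-averaged form, the conditional locality that Hastings proved for non-negative wavefunctions on a line. Approximate fits behave differently. We construct a target with a global constraint that can be fitted to a loss exponentially small in the size of the light cone, and show that this dependence is optimal on a ring. Finally, we show that evaluating the loss on a polynomial-size training set can cause mode collapse, and we give an estimator that avoids it.

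## I. Introduction

A quantum circuit Born machine (QCBM) generates data by measuring a parametrized quantum state [1, 2]. What it can learn depends on the loss as well as on the circuit. Rudolph et al. [3] showed that the Maximum Mean Discrepancy (MMD) avoids exponential concentration at shallow depth when it is low-bodied, but then only resolves low-order marginals. The consequences of this limitation remain under active study [4, 5].

As an alternative, Ref. [3] proposed the *local quantum fidelity* (LQF), building on Refs. [6, 7]. One encodes the target as $|\sqrt p\rangle=\sum_x\sqrt{p(x)}|x\rangle$, runs the circuit backwards, and counts the qubits that fail to return to $|0\rangle$. This loss responds to correlations of every order, and it also prescribes the phases of the model. Rudolph et al. suggested that the fixed phases might explain its weaker performance in their largest experiment.

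In this work we ask which correlations a shallow circuit can fit under this loss. Without the phase requirement, constant depth already suffices to sample strings obeying global parity checks. The question is whether such structure survives when the amplitudes must be non-negative.

The closest earlier work is due to Hastings [8]. He proved that a non-negative wavefunction with zero correlation length on a line has a coherent Gibbs form, with superpolynomially decaying conditional correlations. He conjectured that the Gibbs form persists in higher dimensions. Related bounds hold for stabilizer states [9, 10]. Ref. [9] also bounds the measurement-induced entanglement of two qubits by a disconnected correlator, which need not decay. Refs. [11, 12] derive consequences of conditional locality, such as area laws, once it is known to hold. We know of no earlier decay bound that covers all non-negative zero-correlation-length states beyond one dimension.

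Here we prove such a bound. It is averaged over sites and has a polynomial rate, so it does not settle Hastings' conjecture. It does, however, hold in every dimension, depend polynomially on the light cone, and tolerate an inexact fit. This last property gives a lower bound on the loss of any target with widespread nonlocal dependence, which we match in one dimension. Table I collects the results.

| Setting | Conclusion | Result |
|---|---|---|
| Zero loss | Conditional laws and coherences are local on average | Theorems 1, 3 |
| Zero loss, periodic circuits | A truncated MMD of constant order is faithful | Corollary 2 |
| Global constraint on a ring | The least possible loss is $2^{-\Theta(\ell)}$ | Corollary 1, Theorem 2 |
| Empirical data state | Mode collapse, even for independent bits | Proposition 1 |
| Empirical patch states | Consistent for exactly fitted targets | Theorem 4 |

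**Table I.** Results for circuits whose light cones have radius $\ell$.

## II. Results

### A. Framework

#### 1. Circuits and loss

We place $n=L^d$ qubits on the torus $\Lambda=\mathbb Z_L^d$ with the maximum-norm distance. The ball of radius $r$ about $i$ is $B_r(i)$, and $p_S$ is the marginal of $p$ on $S\subseteq\Lambda$. Entropies are in nats. The symbol $C$ denotes constants that depend only on $d$.

A circuit $U$ has *range* $\ell\ge1$ if conjugation by $U$ or $U^\dagger$ extends the support of any operator by a distance of at most $\ell$. Nearest-neighbour circuits of depth $\ell$ are examples. We write $\kappa=(2\ell+1)^d$ and $q_U(x)=|\langle x|U|0\rangle|^2$. The LQF of Ref. [3] is

$$
\mathcal L(U;p)=\frac1n\sum_{j}\langle\sqrt p|h_j^U|\sqrt p\rangle,\qquad h_j^U=U|1\rangle\langle1|_jU^\dagger .
$$

It is at most $1-|\langle\sqrt p|U|0\rangle|^2$. It vanishes exactly when $U|0\rangle=|\sqrt p\rangle$ up to a global phase, in which case we say that $U$ *fits $p$ exactly*. Until Section II C, $p$ is the true target distribution.

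#### 2. Nonlocal dependence and patch states

We measure what distant bits reveal about a bit, beyond what its neighbours reveal, by the averaged conditional mutual information

$$
\Delta_r(p)=\frac1n\sum_i I\big(x_i\,;\,x_{\Lambda\setminus B_r(i)}\,\big|\,x_{B_r(i)\setminus\{i\}}\big).
$$

This quantity is non-increasing in $r$. When it is small, the law of a typical bit given all the others can be read off from a local marginal. For the uniform distribution on even-parity strings, it equals $\ln2$ until the ball covers the torus.

For $S\subseteq B$, define

$$
\sigma_S^B=\operatorname{Tr}_{B\setminus S}|\sqrt{p_B}\rangle\langle\sqrt{p_B}| .
$$

We call $|\sqrt{p_B}\rangle$ a *patch state*. The matrix $\sigma_S^B$ depends only on the classical marginal $p_B$, whereas $\sigma_S^\Lambda$ is the true reduced state of $|\sqrt p\rangle$. For the parity distribution, $\sigma_i^B=|+\rangle\langle+|$ for every $B\ne\Lambda$, while $\sigma_i^\Lambda$ is maximally mixed. This difference is how the LQF detects high-order correlations.

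### B. Targets that can be fitted

#### 1. Fitted targets are local

Our main result says that this difference nearly disappears for any target that a shallow circuit fits well enough.

**Theorem 1 (Locality of fitted targets).** *Let $p$ be any distribution such that $\mathcal L(U;p)\le\varepsilon<1$ for some circuit $U$ of range $\ell$. Define*

$$
\gamma(r,\varepsilon)=\sqrt{\frac{\ell^{d+1}}r}+\frac{\ell\, r^{d-1}}{\ln(1/\varepsilon)},
$$

*with the second term omitted when $\varepsilon=0$. Then, for every integer $r\ge\ell$,*

$$
\Delta_r(p)\le C\gamma(r,\varepsilon),\tag{1}
$$

$$
\frac1n\sum_i\Big\|\sigma_{B_\ell(i)}^{B_r(i)}-\sigma_{B_\ell(i)}^{\Lambda}\Big\|_1\le C\,2^{\kappa}\gamma(r,\varepsilon).\tag{2}
$$

*Both bounds also hold, with $\varepsilon=0$ and with no circuit assumed, if any two regions at distance greater than $2\ell$ are uncorrelated in $|\sqrt p\rangle$.*

The last statement includes non-negative states with topological order. For translation-invariant targets, the bounds hold at every site. Because Eq. (1) is polynomial in $\ell$, it also covers exact fits at logarithmic depth, with polylogarithmic $r$.

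The proof compares a volume with a surface. Suppose that many bits in a cube depend on bits outside it. The patch state of the cube then has more coherence than the true state, by an amount proportional to the volume. Non-negativity forces the true state to display this excess with a probability that is exponentially small only in the surface area. The output of a shallow circuit concentrates too strongly to allow that.

Read in reverse, Theorem 1 limits how well nonlocal dependence can be fitted.

**Corollary 1 (Lower bound on the loss).** *If $\Delta_r(p)\ge\delta>0$ for some $r\ge C\ell^{d+1}/\delta^2$, then every circuit of range $\ell$ satisfies*

$$
\mathcal L(U;p)\ge\exp\!\big(-C\ell^{d^2}/\delta^{2d-1}\big).
$$

*On a ring, the bound is $e^{-C\ell/\delta}$.*

#### 2. A global constraint that can almost be fitted

An exponentially small lower bound might look like a weakness of the proof. For the parity check on a ring, the loss is at least $1/(64\ell+32)$ (Supplementary Note 2). However, a check built from non-commuting operations can be fitted much more accurately.

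Let $L=ks$ with $k\ge7$ odd, and divide the torus into $k^d=2K+1$ cubes of side $s$. Each cube holds $m=s^d$ bits, which we read as an element of the field $\mathbb F=\mathbb F_{2^m}$. Order the cubes along a snaking path from a corner, and call their contents $\beta_0,\alpha_1,\beta_1,\dots,\alpha_K,\beta_K$.

Under the reference distribution $p_0$ these registers are independent, with $\beta_j$ uniform on $\mathbb F$ and $\alpha_j$ uniform on $\mathbb F\setminus\{0\}$. Let $p$ be $p_0$ conditioned on

$$
\sum_{j=0}^K\beta_j\,\alpha_{j+1}\cdots\alpha_K=0.\tag{3}
$$

Equivalently, the affine maps $z\mapsto\alpha_jz+\beta_j$, applied in order, must send $\beta_0$ to zero.

**Theorem 2 (Fitting an affine check).** *The target $p$ agrees with $p_0$ on every marginal of at most $K$ bits. Its total variation distance from $p_0$ is $1-2^{-m}$, and $\Delta_{\lfloor L/4\rfloor}(p)\ge\frac12\ln2$. Nevertheless, there is a circuit $U$ of range $3s$ with*

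$$
\mathcal L(U;p)\le2^{-m},\qquad \mathrm{TV}(q_U,p)=2^{-m}.
$$

Consider the least loss at range $\ell$ among all targets with $\Delta_{\lfloor L/4\rfloor}\ge\frac12\ln2$. On large tori of the above form, it lies between $e^{-O(\ell^{d^2})}$ and $e^{-\Omega(\ell^d)}$. On a ring it is $2^{-\Theta(\ell)}$.

*Broader implications.* On a ring, a logarithmic light cone is necessary to fit any such target to inverse-polynomial loss, and it is sufficient for some of them. This is also the scale up to which local losses have trainability guarantees [7]. Our circuit has a constant number of layers of $O(m)$-qubit gates, so the statement concerns light cones rather than two-qubit gate depth.

#### 3. Low-body marginals identify exact fits

The factor $2^\kappa$ in Eq. (2) is costly at logarithmic depth. When two exactly fitted targets are compared, a transport argument removes it. Let $W(p,q)$ be the least expected fraction of differing bits over all couplings of $p$ and $q$. Let $\tau_r$ be the largest total variation distance between their marginals on a cube of side $r\le L$.

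**Theorem 3 (Classical transport controls the loss).** *Suppose that circuits $U$ and $V$ of range $\ell$ fit $p$ and $q$ exactly. Then, with $W=W(p,q)$,*

$$
\mathcal L(V;p)\le6(8\ell+1)^d\,W\ln(e/W),\qquad W\le\frac{4d\ell}r+\tau_r .
$$

Thus, at logarithmic depth, agreement on marginals of a suitable polylogarithmic order implies that the circuit for one target has loss $o(1)$ on the other.

For periodic circuits there is an exact statement. Fix a constant-depth, spatially periodic layout of local gates. A choice $g$ of the gates in one unit cell defines a circuit on every large torus compatible with the period. Call $g$ *sign-free* if its output has non-negative amplitudes, up to a global phase, on all sufficiently large such tori.

**Corollary 2 (Faithfulness at constant order).** *There are $r$ and $L_0$, depending only on the layout, with the following property. If two sign-free choices of gates give the same marginals on all cubes of side $r$ in a torus with $L\ge L_0$, then they prepare the same state.*

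The MMD truncated at order $k$ vanishes precisely when all $k$-bit marginals agree [3]. It is therefore faithful on this family for a constant $k$, although our proof does not compute the constant. The sign condition is essential. Measuring the cluster state of an even ring in the $X$ basis gives two global parity checks, yet any set of fewer than $n/2$ bits is uniform.

### C. Finite training sets

#### 1. The empirical data state

In practice one has the empirical distribution $\tilde p$ of $M$ independent samples, and Ref. [3] trains on $\mathcal L(V;\tilde p)$. This need not approximate $\mathcal L(V;p)$, because the samples may be too far apart for a light cone to see any coherence between them.

**Proposition 1 (Mode collapse).** *If no two training strings agree outside a ball of radius $\ell$, then for every $V$ of range $\ell$ the loss $\mathcal L(V;\tilde p)$ is a linear function of the $\kappa$-bit marginals of $\tilde p$.*

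*Moreover, let the target bits be independent and equal to one with probability $b\in(0,\frac12)$. Let $V$ be any data-dependent circuit of range $\ell$ with $\mathcal L(V;\tilde p)\le\mathcal L(\mathbb 1;\tilde p)$. Then*

$$
\mathbb E\Big[\frac1n\sum_jq_V(x_j=1)\Big]\le\frac{C_{b,\ell,d}}{\sqrt M}+nM^2\big(b^2+(1-b)^2\big)^{n-\kappa}.
$$

One layer of rotations fits this target exactly. Yet, at fixed range and for large polynomial $M$, every minimizer over an ansatz containing the identity produces almost no ones, when it should produce a fraction $b$.

#### 2. The patch loss

Theorem 1 suggests taking marginals before taking square roots. For $r\ge\ell$, define

$$
\mathcal L_r(V;\tilde p)=\frac1n\sum_j\Big\langle\sqrt{\tilde p_{B_r(j)}}\Big|\,h_j^V\,\Big|\sqrt{\tilde p_{B_r(j)}}\Big\rangle .
$$

**Theorem 4 (Consistency of the patch loss).** *Under the assumptions of Theorem 1,*

$$
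\mathbb E\sup_V\big|\mathcal L_r(V;\tilde p)-\mathcal L(V;p)\big|\le C\,2^\kappa\gamma(r,\varepsilon)+\sqrt{2^{(2r+1)^d}/M},
$$

*where the supremum is over all circuits of range $\ell$, with no condition on their signs.*

*Broader implications.* For an exactly fitted target at constant range, the whole LQF landscape can be estimated to any fixed accuracy from a number of classical samples independent of $n$. The constants are large, and we do not claim that the estimator is practical.

## III. Discussion

The LQF detects high-order correlations through their effect on local coherence. We have shown that, on average over sites, this effect vanishes with distance for the targets that a shallow circuit fits exactly. On those targets the loss is approximately a function of low-body marginals. Global constraints become accessible once the fit may be inexact, and on a ring the range needed to reach loss $\varepsilon$ is $\Theta(\log(1/\varepsilon))$.

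Several questions remain. Hastings' conjecture calls for control of large regions, and for faster decay than Eq. (1) provides. For $d\ge2$, our exponents $d$ and $d^2$ do not match. Finally, Theorem 2 concerns the true data state and does not show that an optimizer finds the circuit. It would be valuable to know whether such constraints can be learned from classical samples with a trainable loss.

---

# Supplementary Information

## Supplementary Note 1 – Locality of fitted targets

Here we prove Theorem 1 and Corollary 1. Write

$$
\phi=|\sqrt p\rangle,\qquad \psi=U|0\rangle,\qquad \varepsilon_j=\langle h_j^U\rangle_\phi,\qquad \eta_S=\sum_{j\in S}\varepsilon_j .
$$

Since $\gamma$ increases with $\varepsilon$, we may take $\varepsilon=\frac1n\sum_j\varepsilon_j$. The binary entropy is denoted by $H_2$.

### 1. Preliminaries

The entries of the matrices $\sigma_S^B$ are

$$
\sigma_S^B(a,a')=\sum_y\sqrt{p_B(a,y)\,p_B(a',y)} .
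$$

By the Cauchy–Schwarz inequality,

$$
S\subseteq B\subseteq B'\quad\Longrightarrow\quad\sigma_S^B\ge\sigma_S^{B'}\ \text{ entrywise}.\tag{S1}
$$

By a union bound, the reduced state of $U^\dagger\phi$ on $S$ has weight at least $1-\eta_S$ on $|0\rangle_S$. It is thus within trace distance $\sqrt{\eta_S}$ of that state. If $0\le O\le\mathbb 1$ and $U^\dagger OU$ is supported on $S$, it follows that

$$
|\langle O\rangle_\phi-\langle O\rangle_\psi|\le\sqrt{\eta_S}.\tag{S2}
$$

The first lemma converts excess coherence into a bound on conditional information.

**Lemma 1.** *For $i\in B$, with $X_i$ the Pauli operator,*

$$
I(x_i;x_{\Lambda\setminus B}\mid x_{B\setminus\{i\}})\le\operatorname{Tr}X_i(\sigma_i^B-\sigma_i^\Lambda).
$$

*Proof.* Let $u_B=p(x_i=1\mid x_{B\setminus\{i\}})$ and $g(u)=2\sqrt{u(1-u)}$. The left side equals $\mathbb EH_2(u_B)-\mathbb EH_2(u_\Lambda)$, and the right side equals $\mathbb Eg(u_B)-\mathbb Eg(u_\Lambda)$. With $v=u(1-u)\le\frac14$, we have

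$$
(g-H_2)''=\frac1v-\frac1{2v^{3/2}}\le0 .
$$

Since $u_B$ is a conditional expectation of $u_\Lambda$, Jensen's inequality for $g-H_2$ proves the claim. ∎

The second lemma is the main use of non-negativity. Its proof combines the Feynman–Kac formula with a change of measure, in the tradition of Ref. [13].

**Lemma 2.** *Let $(x,c)$ be a pair of finite random variables with law $p$. Put $f(x)=\sqrt{p(x)}$ and $f_c(x)=\sqrt{p(x\mid c)}$. For every symmetric matrix $A$ with non-negative entries and every $t\ge0$,*

$$
\ln\sum_cp(c)\langle f_c|e^{tA}|f_c\rangle\ \ge\ t\langle f|A|f\rangle-I(x;c).
$$

*Proof.* Restricting $A$ to the support of $f$ cannot increase the left side and does not change the right side. We may therefore assume $f>0$.

Let $(Y_u)$ be the continuous-time Markov chain that jumps from $x$ to $y\ne x$ at rate $A(x,y)f(y)/f(x)$. It is reversible with stationary law $f^2$. Put $v(x)=(Af)(x)/f(x)$. The matrix with entries $A(x,y)f(y)/f(x)$ is the generator of the chain plus $\operatorname{diag}(v)$. With $Z=\int_0^{t/2}v(Y_u)\,du$, the Feynman–Kac formula for the stationary chain gives

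$$
f(x)\,e^{tA/2}(x,y)\,f(y)=\mathbb E_{\rm stat}\big[\mathbf 1\{Y_0=x,\ Y_{t/2}=y\}\,e^Z\big].
$$

Let $\mathbb E_c$ refer to the chain started from $f_c^2$. Its path law has density $(f_c/f)^2(Y_0)$ with respect to the stationary one. Let $g_c$ be the square root of its distribution at time $t/2$. Then

$$
\langle f_c|e^{tA/2}|g_c\rangle=\mathbb E_c\left[\frac{f(Y_0)}{f_c(Y_0)}\,\frac{g_c(Y_{t/2})}{f(Y_{t/2})}\,e^Z\right].
$$

The vector $g_c$ has unit norm. The Cauchy–Schwarz and Jensen inequalities therefore give

$$
\ln\langle f_c|e^{tA}|f_c\rangle\ge2\ln\langle f_c|e^{tA/2}|g_c\rangle\ge-D(f_c^2\|f^2)+D(g_c^2\|f^2)+2\,\mathbb E_cZ,
$$

where $D$ is the relative entropy. Drop the non-negative middle term and average over $c$. The first term averages to $-I(x;c)$. The mixture of the starting laws is stationary, so the last term averages to $t\langle f|A|f\rangle$. Concavity of the logarithm completes the proof. ∎

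### 2. The excess coherence is small

For $a\in\{0,\ell\}$, let $A_i$ be the projector onto $|+\rangle^{\otimes B_a(i)}$. Define

$$
\Gamma_a(r)=\frac1n\sum_i\operatorname{Tr}A_i\Big(\sigma_{B_a(i)}^{B_r(i)}-\sigma_{B_a(i)}^\Lambda\Big).
$$

By Eq. (S1), this lies in $[0,1]$ and is non-increasing in $r$.

**Supplemental Proposition 1.** *Under either assumption of Theorem 1, $\Gamma_a(r)\le C\gamma(r,\varepsilon)$ for all $r\ge\ell$.*

*Proof.* Put $w=4\ell+1$. If $r<w$, then $\gamma\ge1/\sqrt5$ and there is nothing to prove. If $2r+1\ge L$, then $\Gamma_a(r)=0$. Exclude these cases, and assume for now that $r^d\le\varepsilon^{-1/2}$.

Let $Q$ be a cube of side $R=w\lfloor r/w\rfloor$, so that $r/2\le R\le r$. Tile it by $k=(R/w)^d$ balls $B_{2\ell}(i)$, with centres in a set $G$. Put $A=\sum_{i\in G}A_i$.

**(i) A lower bound on the exponential moment.** Apply Lemma 2 with $x=x_Q$ and $c=x_{\Lambda\setminus Q}$. The mixture $\sum_cp(c)|f_c\rangle\langle f_c|$ is the reduced state $\sigma_Q^\Lambda$ of $\phi$. Also $Q\subseteq B_r(i)$ for $i\in G$, so Eq. (S1) gives

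$$
t\sum_{i\in G}\operatorname{Tr}A_i\sigma_{B_a(i)}^{B_r(i)}\le\ln\langle e^{tA}\rangle_\phi+I(x_Q;x_{\Lambda\setminus Q}).\tag{S3}
$$

**(ii) The information term.** By the Holevo bound, the mutual information is at most the von Neumann entropy of $\sigma_Q^\Lambda$. Let $Q^\circ=\{j:B_\ell(j)\subseteq Q\}$. The operators $UO_jU^\dagger$, with $O_j$ acting on a qubit $j\in Q^\circ$, generate a copy of the algebra of $|Q^\circ|$ qubits inside the algebra of $Q$.

The Hilbert space of $Q$ thus factors into these qubits and $|Q\setminus Q^\circ|\le2d\ell R^{d-1}$ others. The qubit labelled $j$ has diagonal $(1-\varepsilon_j,\varepsilon_j)$. By subadditivity,

$$
I(x_Q;x_{\Lambda\setminus Q})\le2d\ell R^{d-1}\ln2+\sum_{j\in Q}H_2(\varepsilon_j).\tag{S4}
$$

**(iii) An upper bound on the exponential moment.** Let $\Pi=\prod_{j\in Q}(\mathbb 1-h_j^U)$. The vector $U^\dagger\Pi\phi$ is $|0\rangle_Q$ tensored with a vector of norm at most one. The projectors $U^\dagger A_iU$ act on distinct tiles of $Q$. Hoeffding's lemma gives

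$$
\|e^{tA/2}\Pi\phi\|^2\le\prod_{i\in G}\langle e^{tA_i}\rangle_\psi\le e^{t\langle A\rangle_\psi+kt^2/8}.
$$

We also have $\|e^{tA/2}(\mathbb 1-\Pi)\phi\|^2\le\eta_Qe^{tk}$. Using $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ and $\langle A\rangle_\psi\ge0$, we obtain

$$
\ln\langle e^{tA}\rangle_\phi\le t\langle A\rangle_\psi+\frac{kt^2}8+\ln2+\ln(1+\eta_Qe^{tk}).\tag{S5}
$$

**(iv) Averaging.** Combine Eqs. (S3)–(S5), divide by $\theta=tk$, and average over all translates of $Q$. Use Eq. (S2) to replace $\langle A_i\rangle_\psi$ by $\langle A_i\rangle_\phi$. Concavity of $H_2$, the logarithm and the square root gives

$$
\Gamma_a(r)\le\frac{2d\ell R^{d-1}\ln2+R^dH_2(\varepsilon)+\ln2+\ln(1+R^d\varepsilon e^\theta)}{\theta}+\frac\theta{8k}+\sqrt{w^d\varepsilon}.
$$

Now $H_2(\varepsilon)\le2\sqrt\varepsilon$ and $R^d\le\varepsilon^{-1/2}$. For $\theta\le\frac12\ln(1/\varepsilon)$, the numerator of the first fraction is therefore at most $J=6d\ell R^{d-1}$. Choosing $\theta=\min\{\sqrt{kJ},\frac12\ln(1/\varepsilon)\}$ yields

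$$
\Gamma_a(r)\le\frac98\sqrt{\frac Jk}+\frac{2J}{\ln(1/\varepsilon)}+\sqrt{\frac{w^d}R}.
$$

Since $J/k=6d\ell w^d/R$, this is at most $C\gamma(r,\varepsilon)$.

**(v) Larger radii.** Suppose that $r^d>\varepsilon^{-1/2}$, and let $r'=\lfloor\varepsilon^{-1/(2d)}\rfloor$. If $r'<w$, then $\ln(1/\varepsilon)\le2d\ln w\le8d\ell$. Hence $\gamma\ge1/(8d)$ and the claim is immediate.

Otherwise, $\Gamma_a(r)\le\Gamma_a(r')\le C\gamma(r',\varepsilon)$. The second term of $\gamma(r',\varepsilon)$ is at most that of $\gamma(r,\varepsilon)$. The first satisfies

$$
\sqrt{\ell^{d+1}/r'}\le\sqrt2\,\ell r^{d-1}\varepsilon^{1/(4d)}\le\frac{C\ell r^{d-1}}{\ln(1/\varepsilon)} .
$$

**(vi) Zero correlation length.** Under the alternative assumption, the bits of $Q$ at distance greater than $2\ell$ from its complement are jointly independent of that complement. The chain rule bounds the information in Eq. (S3) by $4d\ell R^{d-1}\ln2\le J$. The projectors $A_i$ with $i\in G$ are independent in $\phi$ itself, so

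$$
\ln\langle e^{tA}\rangle_\phi\le t\langle A\rangle_\phi+kt^2/8 .
$$

Averaging gives $\Gamma_a(r)\le J/\theta+\theta/(8k)$, and we take $\theta=\sqrt{kJ}$. ∎

### 3. Proofs of Theorem 1 and Corollary 1

For $a=0$ we have $A_i=(\mathbb 1+X_i)/2$, so Lemma 1 gives $\Delta_r(p)\le2\Gamma_0(r)$. This proves Eq. (1).

For $a=\ell$, every entry of $A_i$ equals $2^{-|B_\ell(i)|}\ge2^{-\kappa}$. The differences in Eq. (2) are entrywise non-negative, and the trace norm of such a matrix is at most the sum of its entries. The left side of Eq. (2) is thus at most $2^\kappa\Gamma_\ell(r)$. This proves Theorem 1. ∎

For the corollary, let $C_1\ge1$ be the constant in Eq. (1), and put $r_0=\lceil4C_1^2\ell^{d+1}/\delta^2\rceil$. By monotonicity, $\Delta_{r_0}(p)\ge\delta$. If $\varepsilon=\mathcal L(U;p)<1$, then Eq. (1) gives

$$
\frac\delta2\le\frac{C_1\ell r_0^{d-1}}{\ln(1/\varepsilon)} .
$$

Rearranging proves the claim. ∎

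## Supplementary Note 2 – Global checks

### 1. Proof of Theorem 2

Put $F=2^m$.

**(i) The target.** Every $\beta_j$ has a nonzero coefficient in Eq. (3). Given all other registers, exactly one of its $F$ values satisfies the check. Hence $p=Fp_0$ on the strings satisfying the check, and $\mathrm{TV}(p,p_0)=1-1/F$.

For the same reason, any set of bits that misses an entire $\beta$ register has the same law under $p$ and $p_0$. This includes every set of at most $K$ bits.

It also includes every ball of radius $\lfloor L/4\rfloor$. Such a ball omits at least $3s-1$ consecutive values of the first coordinate, and hence two consecutive layers of cubes. One of these layers contains a $\beta$ register, since those registers are the cubes with even coordinate sum.

Each bit of a $\beta$ register is therefore uniform given the rest of its ball, but determined by all the other bits. Such bits make up more than half of the system, so $\Delta_{\lfloor L/4\rfloor}(p)\ge\frac12\ln2$.

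**(ii) The state.** Let $\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the field trace, and let $z(x)$ be the left side of Eq. (3). Orthogonality of characters gives $\mathbf 1\{z=0\}=F^{-1}\sum_{u\in\mathbb F}(-1)^{\operatorname{tr}(uz)}$. Separating the term $u=0$, we find

$$
|\sqrt p\rangle=F^{-1/2}|\sqrt{p_0}\rangle+\sqrt{1-1/F}\,|\psi\rangle,\qquad
\psi(x)=\sqrt{\frac{p_0(x)}{F-1}}\sum_{u\ne0}(-1)^{\operatorname{tr}(uz(x))}.
$$

Substitute $u_j=u\,\alpha_{j+1}\cdots\alpha_K$. This is a bijection between tuples $(u,\alpha_1,\dots,\alpha_K)$ and $(u_0,\dots,u_K)$ of nonzero elements. In the orthonormal Fourier basis $|\hat u\rangle=F^{-1/2}\sum_\beta(-1)^{\operatorname{tr}(u\beta)}|\beta\rangle$, we obtain

$$
|\psi\rangle=(F-1)^{-(K+1)/2}\sum_{u_0,\dots,u_K\ne0}|\hat u_0\rangle\,|u_0/u_1\rangle\,|\hat u_1\rangle\cdots|u_{K-1}/u_K\rangle\,|\hat u_K\rangle .
$$

In particular, $\psi$ is a unit vector orthogonal to $|\sqrt{p_0}\rangle$.

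**(iii) The circuit.** The following steps prepare $\psi$ from $|0\rangle$.

1. In each $\beta$ register, prepare the uniform superposition of nonzero elements $u_j$.
2. Add $u_{j-1}/u_j$ to the register $\alpha_j$, adding zero if $u_j=0$.
3. Apply $|u\rangle\mapsto|\hat u\rangle$ to each $\beta$ register.

The gates of step 2 commute, and each acts on three consecutive registers. Conjugation by the circuit or its inverse therefore spreads an operator by at most two registers in each direction along the path. The circuit has range $3s$.

Its loss is at most $1-|\langle\sqrt p|\psi\rangle|^2=1/F$. On strings satisfying the check, $q_U=(F-1)p_0=(1-1/F)p$. Hence $\mathrm{TV}(q_U,p)=1/F$. ∎

The state $\psi$ resembles the finite-group cluster states of Ref. [14]. Hastings [8] had already observed that non-negative states allow more teleportation as the dimension of a subsystem grows.

### 2. The parity check

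Consider the even-parity target on a ring with $n\ge4\ell+2$, and use the notation of Supplementary Note 1. For $j=i+2\ell+1$, we have $\langle X_i\rangle_\phi=0$ and $\langle X_iX_j\rangle_\phi=1$, while $\langle X_iX_j\rangle_\psi=\langle X_i\rangle_\psi\langle X_j\rangle_\psi$. With $S=B_\ell(i)\cup B_\ell(j)$, Eq. (S2) gives

$$
1\le|\langle X_i\rangle_\psi|+2\sqrt{\eta_S}\le4\sqrt{\eta_S}.
$$

Squaring and averaging over $i$ yields $(4\ell+2)\,\mathcal L(U;p)\ge1/16$. ∎

## Supplementary Note 3 – Transport and faithfulness

### 1. Proof of Theorem 3

Put $\chi=(8\ell+1)^d$, $N=\sum_jh_j^V$ and $\varepsilon=\mathcal L(V;p)$. We may assume $W>0$, since otherwise $p=q$. We bound one matrix element of

$$
T=\bigotimes_i(\mathbb 1+WX_i)
$$

from both sides. The entries of $T$ are $W^{d_H(x,y)}$, where $d_H$ is the Hamming distance.

**(i) Lower bound.** An optimal coupling $\mu$ satisfies $\mu(x,y)\le\sqrt{p(x)q(y)}$. By Jensen's inequality,

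$$
\langle\sqrt p|T|\sqrt q\rangle\ge\sum_{x,y}\mu(x,y)W^{d_H(x,y)}\ge W^{nW}.
$$

**(ii) Upper bound.** We use the colouring method of Ref. [15]. Colour the sites with $\chi$ colours so that sites of equal colour are more than $4\ell$ apart. Since $V^\dagger U$ has range $2\ell$, the commuting projectors $h_j^V$ of one colour have independent outcomes in $|\sqrt p\rangle$. Let $N_c$ be their sum for colour $c$. Hölder's inequality gives

$$
\langle\sqrt p|e^{-N/\chi}|\sqrt p\rangle\le\prod_c\langle\sqrt p|e^{-N_c}|\sqrt p\rangle^{1/\chi}\le e^{-(1-1/e)n\varepsilon/\chi}.
$$

For a set $S$, the operator $X_S=\prod_{i\in S}X_i$ commutes with all but at most $\kappa|S|\le\chi|S|$ of the $h_j^V$. Each $h_j^V$ annihilates $|\sqrt q\rangle$. Thus $X_S|\sqrt q\rangle$ lies in the spectral subspace $N\le\chi|S|$, and

$$
\big\|e^{N/(2\chi)}T|\sqrt q\rangle\big\|\le\sum_SW^{|S|}e^{|S|/2}\le e^{\sqrt e\,nW}.
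$$

Insert $e^{-N/(2\chi)}e^{N/(2\chi)}$ to the left of $T$ in the matrix element, and apply the Cauchy–Schwarz inequality. Comparison with (i) gives

$$
\frac{1-1/e}{2\chi}\,\varepsilon\le\sqrt e\,W+W\ln(1/W).
$$

This implies $\varepsilon\le6\chi W\ln(e/W)$.

**(iii) From marginals to a coupling.** Divide each axis into $\lceil L/r\rceil\le2L/r$ intervals of length at most $r$. Discard the first $2\ell$ positions of each interval, or the whole interval if it is shorter. This removes at most a fraction $4d\ell/r$ of the sites.

The remaining boxes are more than $2\ell$ apart, so they are mutually independent under both $p$ and $q$. Couple each box optimally and independently, and complete both strings from their conditional laws. A retained bit differs with probability at most $\tau_r$. Hence $W\le4d\ell/r+\tau_r$. ∎

### 2. Proof of Corollary 2

For finite $S\subset\mathbb Z^d$, the expectation $\langle Z_S\rangle_g$ of $Z_S=\prod_{i\in S}Z_i$ is a polynomial in the real and imaginary parts of the gate entries. It is independent of $L$ once the light cone of $S$ does not wrap around the torus. The expectations with $S$ inside a cube determine the marginal on that cube, and conversely.

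By Hilbert's basis theorem, the ideal generated by all the polynomials $\langle Z_S\rangle_g-\langle Z_S\rangle_{g'}$ is generated by finitely many of them. Choose $r$ so that each of the corresponding sets fits in a cube of side $r$. Write $U(g)$ for the circuit. Choose $L_0$ so that neither the light cones of these cubes nor the single-site light cones of $U(g')^\dagger U(g)$ wrap around the torus. The quantity

$$
E=\frac1n\sum_j\langle0|U(g)^\dagger\, h_j^{U(g')}\,U(g)|0\rangle
$$

is then the same for all admissible $L\ge L_0$.

Suppose that the marginals on cubes of side $r$ agree at one such size. All the polynomials then vanish at $(g,g')$. For every $r'$, we therefore have $\tau_{r'}=0$ on all sufficiently large tori.

On large tori both outputs are non-negative, so Theorem 3 bounds $E$ by a quantity that tends to zero as $r'\to\infty$. Thus $E=0$, and the states coincide up to a phase for every admissible $L\ge L_0$. ∎

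## Supplementary Note 4 – Finite training sets

### 1. Proof of Proposition 1

The matrix element $\langle x|h_j^V|y\rangle$ vanishes unless $x$ and $y$ agree outside $B_\ell(j)$. Under the stated separation condition, all cross terms therefore vanish, and

$$
\mathcal L(V;\tilde p)=\frac1n\sum_j\sum_x\tilde p(x)\langle x|h_j^V|x\rangle.\tag{S6}
$$

Each diagonal element depends on at most $\kappa$ bits, which proves the first claim.

For the product target, a union bound shows that separation fails with probability at most $nM^2(b^2+(1-b)^2)^{n-\kappa}$. Assume from now on that it holds.

**(i) The circuit nearly preserves a thermal state.** Let $N_0=\sum_j|1\rangle\langle1|_j$ and $\lambda=\ln((1-b)/b)$. The matrix $\rho=\operatorname{diag}(p)$ is proportional to $e^{-\lambda N_0}$. Put $\omega=V^\dagger\rho V$, and define

$$
\tau=\frac1n\sum_j\mathrm{TV}\big(\tilde p_{B_\ell(j)},p_{B_\ell(j)}\big).
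$$

Before conditioning on separation, the Cauchy–Schwarz inequality gives $\mathbb E\tau\le\frac12\sqrt{2^\kappa/M}$.

For every $V$, Eq. (S6) is within $\tau$ of $\operatorname{Tr}(\omega N_0)/n$. Comparison with the identity circuit gives $\operatorname{Tr}(\omega N_0)\le(b+2\tau)n$. Since $\omega$ and $\rho$ have equal entropy,

$$
D(\omega\|\rho)=\lambda\big(\operatorname{Tr}(\omega N_0)-bn\big)\le2\lambda\tau n .
$$

Relative entropy to a product state is superadditive over disjoint regions. Split the balls $B_\ell(j)$ into $(4\ell+1)^d$ families of disjoint balls. Pinsker's inequality then gives

$$
\frac1n\sum_j\big\|\omega_{B_\ell(j)}-\rho_{B_\ell(j)}\big\|_1^2\le4\lambda(4\ell+1)^d\,\tau.\tag{S7}
$$

**(ii) The circuit nearly preserves the zero string.** Fix $j$, and put $S=B_\ell(j)$ and $a=V^\dagger|0\rangle\langle1|_jV$. The operator $a$ is supported on $S$, and $\|a|0\rangle\|^2=q_V(x_j=1)$.

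Conjugating the corresponding identity for $\rho$ gives $a\omega=e^{-\lambda}\omega a$. This relation survives the partial trace onto $S$. Consequently,

$$
\|a\rho_S-e^{-\lambda}\rho_Sa\|\le2\|\omega_S-\rho_S\|_1 .
$$

The largest eigenvalue of $\rho_S$ is $\nu=(1-b)^{|S|}$, with eigenvector $|0\rangle$. Applied to $|0\rangle$, the operator on the left gives $(\nu-e^{-\lambda}\rho_S)\,a|0\rangle$. Hence

$$
\|a|0\rangle\|\le\frac{2\|\omega_S-\rho_S\|_1}{(1-b)^\kappa(1-e^{-\lambda})}.
$$

Square this inequality, average over $j$, and use Eq. (S7). Taking expectations and adding the probability that separation fails completes the proof. ∎

### 2. Proof of Theorem 4

Each $h_j^V$ is a projector supported on $B_\ell(j)$. Eq. (2) therefore gives, for all $V$,

$$
|\mathcal L_r(V;p)-\mathcal L(V;p)|\le C\,2^\kappa\gamma(r,\varepsilon).
$$

The expectations of a projector in two unit vectors differ by at most the distance between the vectors. Thus

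$$
\sup_V|\mathcal L_r(V;\tilde p)-\mathcal L_r(V;p)|\le\frac1n\sum_j\Big\|\sqrt{\tilde p_{B_r(j)}}-\sqrt{p_{B_r(j)}}\Big\|_2 .
$$

Finally, for any region $B$,

$$
\mathbb E\big\|\sqrt{\tilde p_B}-\sqrt{p_B}\big\|_2^2\le\sum_{y:\,p_B(y)>0}\frac{\mathbb E(\tilde p_B(y)-p_B(y))^2}{p_B(y)}\le\frac{2^{|B|}}M .
$$

Jensen's inequality and the triangle inequality give the theorem. ∎
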